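# Limits of Small Area Prediction under the Dual Power Transformation with Non-normal Random Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Fay-Herriot model with dual power transformed responses, the theory of prediction on the original scale assumes normal random effects. We show that, for every fixed transformation parameter $\lambda>0$, dropping this assumption destroys all polynomial accuracy in the number $m$ of areas. The sampling errors remain normal, with known variances bounded away from zero and infinity. For random effects with a bounded moment of sufficiently high order, and with the other parameters known, we find the minimax excess mean squared error (MSE) together with its exact constant. For a common sampling variance $D$, its order is $(\log m)^{-3/2}\exp\{-2\lambda^{-1}(\log m/D)^{1/2}\}$. We also prove that no predictor with bounded MSE has an MSE estimator of polynomially bounded absolute mean that is second-order unbiased at every distribution near the normal one. When $1/\lambda$ is an integer, this requires the predictor to be bounded for small responses.

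## 1. Introduction

Survey estimates for areas with few sampled units are noisy, and small area methods stabilize them through a model shared by all areas. See Rao and Molina (2015) and Rao and Rao (2026) for reviews. The standard area-level model, due to Fay and Herriot (1979), is
$$y_j=x_j^t\beta+v_j+\varepsilon_j,\qquad j=1,\dots,m,$$
with random effects $v_j\sim N(0,A)$ and sampling errors $\varepsilon_j\sim N(0,D_j)$, the $D_j$ being known.

Little in this model depends on the normality of $v_j$. Lahiri and Rao (1995) proved that the MSE estimator of Prasad and Rao (1990) remains second-order unbiased, that is, has bias $o(m^{-1})$, under a moment condition on $v_j$. For equal $D_j$ and an unknown light-tailed distribution, empirical Bayes methods come within $m^{-1}$ of the MSE of the best predictor, up to logarithmic factors (Jiang and Zhang, 2009; Polyanskiy and Wu, 2021; Chen and Wu, 2026). This excess MSE is called the regret.

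Positive responses are usually transformed before the model is fitted. Slud and Maiti (2006) studied the logarithm. Sugasawa and Kubokawa (2017) used the dual power transformation of Yang (2006),
$$h_\lambda(y)=\frac{y^\lambda-y^{-\lambda}}{2\lambda},\qquad h_\lambda^{-1}(t)=\left(\lambda t+\sqrt{1+\lambda^2t^2}\right)^{1/\lambda},$$
which becomes the logarithm at $\lambda=0$. Their target is $\mu_j=h_\lambda^{-1}(x_j^t\beta+v_j)$. For normal $v_j$, they derived a regret of order $m^{-1}$ and a second-order unbiased bootstrap MSE estimator. They examined $t$-distributed effects by simulation.

This paper asks how far those two results extend to non-normal effects. The obstacle is that $h_\lambda^{-1}$, unlike the identity and the exponential function, has branch points, located at $\pm i/\lambda$. We obtain three results for fixed $\lambda>0$ and sampling variances bounded away from zero and infinity.

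1. Over a moment class, the minimax regret decreases more slowly than every power of $m$. We find its exact local and global constants, and one predictor that attains them.
2. Second-order unbiased MSE estimation fails even for densities whose ratio to the normal density is uniformly close to one. This holds for every predictor with bounded MSE and every estimator with polynomially bounded absolute mean. An extra boundedness condition on the predictor is needed exactly when $1/\lambda$ is an integer.
3. For the MSE of the normal-theory best predictor, uniform second-order unbiasedness costs a variance of $\exp\{(\lambda^2\inf_jD_j+o(1))\log^2m\}$. This needs further moments and a nondegeneracy condition, which always holds for $\lambda\ge1/2$.

Procedures may use the true $\beta$, $A$ and $\lambda$. The lower bounds therefore also hold when these are estimated, while the upper bounds treat them as known.

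The closest work is that of Kang, Polyanskiy and Teh (2026) on empirical Bayes estimation of a function of a normal mean. They obtained nearly parametric regret for polynomials and, under bounded priors, for the exponential function. For a power series whose disc of convergence contains the bounded support, they gave the upper bound $m^{-c/\log\log m}$, without a matching lower bound. In a related regression problem, Chen, Gu and Kwon (2025) excluded polynomial rates for functions that are not analytic. Our target is analytic on the whole real line.

Rates of the type $\exp(-c\sqrt{\log m})$ are known for linear functionals in Gaussian deconvolution (Butucea and Comte, 2009). Pensky (2017) proved lower bounds over Sobolev balls that match them up to logarithmic factors. Butucea and Tsybakov (2008) found exact constants in density deconvolution when the bias dominates, as it does here. Our prediction problem is nonlinear, assumes no smoothness of the distribution, and has a constant that is determined by positivity. The proofs combine the two-point method (see Donoho and Liu, 1991) with outer functions and Szegő's theorem, which are classical tools of prediction theory.

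Section 2 treats the regret and Section 3 treats MSE estimation. Section 4 gives examples, and Section 5 concludes. The proofs are in the Appendix.

## 2. Transformed Fay-Herriot Model with Non-normal Effects

### 2.1 Model setup and best predictor

Consider
$$h_\lambda(y_j)=x_j^t\beta+v_j+\varepsilon_j,\qquad j=1,\dots,m,\tag{2.1}$$
where all $v_j$ and $\varepsilon_j$ are independent, $\varepsilon_j\sim N(0,D_j)$, and the $v_j$ have a common distribution with mean $0$ and variance $A$. We predict in area 1 and reserve $i$ for the imaginary unit. Write
$$\tau=1/\lambda,\quad F=h_\lambda^{-1},\quad \xi=x_1^t\beta,\quad D=D_1,\quad \theta=\xi+v_1,\quad \mu=F(\theta).$$
We index the model by the distribution $G$ of $\theta$. The variables $Z_j=h_\lambda(y_j)-x_j^t\beta+\xi$ are then independent, and the law of $Z_j$ is the convolution of $G$ and $N(0,D_j)$.

**Assumption 2.1.**

1. The sequence $(x_j,D_j)$ does not depend on $m$, $\underline D=\inf_jD_j>0$, and $\sup_jD_j<\infty$.
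2. The parameters $\beta$, $A>0$ and $\lambda>0$ are fixed.

Fix an even integer $q\ge4$ with $q>2\tau$, and a number $K$ larger than the $q$th moment of $N(0,A)$. Let $\mathcal G$ be the set of distributions with mean $\xi$, variance $A$ and $\int(t-\xi)^q\,dG\le K$. It is compact in the weak topology. Open sets and neighborhoods in $\mathcal G$ refer to this topology.

Let $\varphi_D$ be the density of $N(0,D)$. The best predictor of $\mu$ is $\tilde\mu_G(Z_1)$, where
$$\tilde\mu_G=\frac{N_G}{p_G},\qquad N_G(z)=\int F(t)\varphi_D(z-t)\,dG(t),\qquad p_G(z)=\int\varphi_D(z-t)\,dG(t).$$
The regret of a predictor $\hat\mu=\hat\mu(y_1,\dots,y_m)$ is
$$R_m(\hat\mu,G)=\mathrm E_G(\hat\mu-\mu)^2-\mathrm E_G\{\tilde\mu_G(Z_1)-\mu\}^2=\mathrm E_G\{\hat\mu-\tilde\mu_G(Z_1)\}^2 .$$
For normal $G$, this is the term $g_{2i}$ of Sugasawa and Kubokawa (2017).

### 2.2 Lower bound for the regret

Put $S(\omega)=\sum_{j=2}^me^{-D_j\omega^2}$. For $m\ge3$, let $s_m>0$ solve $S(s_m)=1$, and define
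$$\delta(s)=s^{-3/2}e^{-\tau s},\qquad r_m=\delta(s_m)^2 .$$
Then $s_m\asymp\sqrt{\log m}$, so $m^\epsilon r_m\to\infty$ for every $\epsilon>0$. If all $D_j$ equal $D$, then
$$r_m\sim\Big(\frac D{\log m}\Big)^{3/2}\exp\Big\{-\frac2\lambda\sqrt{\frac{\log m}D}\Big\}.$$

Let $\Pi$ be the Cauchy distribution with density $\tau/\{\pi(t^2+\tau^2)\}$, and let $G'$ be the density of the absolutely continuous part of $G$. Define
$$\Sigma(G)=\exp\int\log G'\,d\Pi,\qquad \Lambda(G)=e^{\tau^2/D}\max_{\alpha}\int\cos^2\Big(\frac{\tau z}D+\alpha\Big)\frac{\varphi_D(z)^2}{p_G(z)}\,dz,$$
$$\rho(G)=8\pi\tau\,\Sigma(G)^2\Lambda(G),$$
with $\exp(-\infty)=0$. Jensen's inequality gives
$$p_G(z)\ge e^{-A/(2D)}\varphi_D(z-\xi).\tag{2.2}$$
Hence $\Lambda$ is bounded and, by dominated convergence, continuous on $\mathcal G$. It is also positive.

**Theorem 2.1.** *Under Assumption 2.1, for every $G_0\in\mathcal G$ and every neighborhood $\mathcal U$ of $G_0$,*
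$$\liminf_{m\to\infty}\ r_m^{-1}\inf_{\hat\mu}\sup_{G\in\mathcal U}R_m(\hat\mu,G)\ge\rho(G_0).$$

### 2.3 A predictor attaining the bound

Write $\psi^*(\omega)=\int\psi(t)e^{i\omega t}dt$ and $c_G(\omega)=\int e^{-i\omega t}dG(t)$. With the weights of Delaigle and Meister (2008), the statistic
$$\hat c(\omega)=S(\omega)^{-1}\sum_{j=2}^me^{-D_j\omega^2/2}e^{-i\omega Z_j}$$
is unbiased for $c_G(\omega)$ and has variance at most $1/S(\omega)$. We use it below the frequency $s=s_m-s_m^{-1/2}$. The constant in the regret depends on how the cutoff is made.

A *taper* is a finite sum $w(t)=\sum_ka_ke^{(\tau+it)\nu_k}$ with rational $\nu_k\ge0$, $a_k\in\mathbb Q+i\mathbb Q$ and $\sum_ka_k=1$. Thus $w(i\tau)=1$. Define
$$T_w(\psi)=\frac1\pi\operatorname{Re}\sum_ka_k\int_0^{s-\nu_k}\psi^*(\omega)\hat c(\omega)\,d\omega,\qquad I_w(G)=\int\frac{|w(t)|}{|\tau+it|}\,dG(t).$$
The statistic $T_w(\psi)$ estimates $\int\psi\,dG$, and $I_w(G)$ controls its bias. The next lemma is Szegő's theorem transferred to the real line.

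**Lemma 2.1.** *For every finite measure $G$ on $\mathbb R$, $\inf_wI_w(G)=2\pi\Sigma(G)$.*

Enumerate the tapers as $w_1\equiv1,w_2,\dots$, and fix an integer $n$.

**Construction of the predictor**

1. For $l\le n$, choose a real Schwartz function $f_l$ with compactly supported Fourier transform that is uniformly within $1/n$ of $|w_l(t)|/|\tau+it|$. Let $\hat w$ be the $w_l$ that minimizes $\hat I_l=\pi^{-1}\operatorname{Re}\int_0^\infty f_l^*\hat c\,d\omega$.
2. Compute $\hat N(z)=T_{\hat w}\{F\varphi_D(z-\cdot)\}$ and $\hat p(z)=T_{\hat w}\{\varphi_D(z-\cdot)\}$.
3. Put $a=3\tau\max\{1,\tau/(q-2\tau)\}$ and $B=e^{as}$. Let $\hat\mu^{(n)}$ be the point of $[0,B]$ nearest to $\hat N(Z_1)/\max\{\hat p(Z_1),B^{-4}\}$.

**Theorem 2.2.** *Under Assumption 2.1, $\sup_{G\in\mathcal G}R_m(\hat\mu^{(1)},G)=O(r_m)$. Moreover, there is a sequence $n_m\to\infty$ such that, for every nonempty closed $\mathcal K\subset\mathcal G$,*
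$$\limsup_{m\to\infty}\ r_m^{-1}\sup_{G\in\mathcal K}R_m(\hat\mu^{(n_m)},G)\le\max_{G\in\mathcal K}\rho(G).$$

By Lemma 2.1, $\rho$ is upper semicontinuous. Hence one predictor attains the bound of Theorem 2.1 at every $G_0$ as the neighborhood shrinks.

Every nonempty open set contains a distribution with $\Sigma>0$. To find one, mix any member with a little of $N(\xi,A)$, and then with a little of a Student distribution having the same mean and variance and a finite $q$th moment. This gives the following consequence.

**Corollary 2.1.** *Under Assumption 2.1,*
$$\inf_{\hat\mu}\sup_{G\in\mathcal G}R_m(\hat\mu,G)\sim r_m\max_{G\in\mathcal G}\rho(G),$$
*and the maximum is positive and finite. The minimax regret has exact order $r_m$ on every nonempty open subset of $\mathcal G$, including every neighborhood of $N(\xi,A)$.*

## 3. Estimation of the Mean Squared Error

### 3.1 Impossibility of robust second-order unbiasedness

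Corollary 2.1 concerns worst cases over sets that contain heavy-tailed distributions. We now show that the loss of polynomial accuracy is due neither to heavy tails nor to the demand for uniformity.

For $0<\eta\le1/2$, let $\mathcal N_\eta$ consist of the distributions with mean $\xi$, variance $A$ and density
$$\{1+f(t)\}\varphi_A(t-\xi),\qquad f\text{ continuous},\quad\sup|f|<\eta .$$
With the uniform norm on $f$, this is an open ball in a Banach space. By Baire's theorem, the complement of a meagre subset of $\mathcal N_\eta$ is dense.

Let $\hat\mu_m$ and $\widehat{\rm MSE}_m$ be arbitrary sequences of statistics, and put ${\rm MSE}_m(G)=\mathrm E_G(\hat\mu_m-\mu)^2$.

**Theorem 3.1.** *Let Assumption 2.1 hold.*

*(a) The set of $G\in\mathcal N_\eta$ at which $R_m(\hat\mu_m,G)=O(m^{-\epsilon})$ for some $\epsilon>0$ is meagre.*

*(b) If $1/\lambda$ is an integer, assume that $\hat\mu_m$ is bounded on $\{y_1\le1\}$, uniformly in $m$. Then the set of $G\in\mathcal N_\eta$ at which*
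$${\rm MSE}_m(G)=O(1),\qquad \mathrm E_G|\widehat{\rm MSE}_m|=O(m^{1/\epsilon}),\qquad \mathrm E_G\widehat{\rm MSE}_m-{\rm MSE}_m(G)=O(m^{-\epsilon})\tag{3.1}$$
*all hold for some $\epsilon>0$ is meagre.*

For a nonnegative estimator, the second condition in (3.1) follows from the other two.

The theorem covers the method of Sugasawa and Kubokawa (2017) when the estimates of $(\beta,A)$ are kept in a bounded set. Since $\log h_\lambda^{-1}$ is increasing and 1-Lipschitz for every $\lambda$, their predictor is then at most $C\max(1,y_1)$. Their MSE estimator is at most $C\max(1,y_1^2)$ in absolute value. So the first two conditions in (3.1) hold, and the third fails outside a meagre set. No further bias correction of polynomial size can repair it.

### 3.2 Exact limits for the leading term

Let $\tilde\mu_0$ be the best predictor under $N(\xi,A)$. Its MSE under $G$ is
$$g_1(G)=\mathrm E_G\{\tilde\mu_0(Z_1)-\mu\}^2 .$$
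For normal $G$, this is the leading MSE term of Sugasawa and Kubokawa (2017). Define
$$b=\int\tilde\mu_0(z)\varphi_D(z-i\tau)\,dz-e^{i\pi\tau/2}.$$
This is the conditional bias of $\tilde\mu_0$ given $\theta$, continued to the branch point $\theta=i\tau$.

**Theorem 3.2.** *Let Assumption 2.1 hold and let $q\ge4\tau+8$.*

*(a) For $G_0\in\mathcal G$, both the lower and the upper limit in $m$ of*
$$r_m^{-1}\inf_{\hat g}\sup_{G\in\mathcal U}\mathrm E_G\{\hat g-g_1(G)\}^2$$
*tend to $32\pi\tau|b|^2\Sigma(G_0)^2$ as the neighborhood $\mathcal U$ shrinks to $G_0$.*

*(b) Let $b\ne0$, and let $\mathcal U\subset\mathcal G$ be open and nonempty. If $\hat g_m$ has bias $O(m^{-1})$ for $g_1(G)$ uniformly on $\mathcal U$, then*
$$\sup_{G\in\mathcal U}\operatorname{Var}_G\hat g_m\ge\exp\{(\lambda^2\underline D+o(1))\log^2m\}.$$
*Equality is attained by an estimator whose bias is $o(m^{-1})$ uniformly on $\mathcal G$.*

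*(c) If $\lambda\ge1/2$, then $b\ne0$. For any $\lambda$, $A$ and $D$, the values of $\xi$ with $b=0$ are isolated.*

## 4. Examples

### 4.1 Student random effects

Let $v_j$ have the $t$-distribution with $\nu>q$ degrees of freedom, scaled to variance $A$, and let $K$ be large enough that $G\in\mathcal G$. Put $d^2=(\nu-2)A$. Since $\int\log|t-\xi+id|\,d\Pi=\log|i\tau-\xi+id|$, we get
$$\Sigma(G)=\frac{\Gamma\{(\nu+1)/2\}}{d\sqrt\pi\,\Gamma(\nu/2)}\left\{\frac{d^2}{\xi^2+(d+\tau)^2}\right\}^{(\nu+1)/2}>0 .$$
With $q=4$ and $\lambda>1/2$, this includes the case $\nu=5$ simulated by Sugasawa and Kubokawa (2017). For normal, Laplace or bounded effects, $\Sigma(G)=0$, and the predictor of Theorem 2.2 has regret $o(r_m)$.

### 4.2 The logarithm

Theorem 3.1(b) is false at $\lambda=0$. The identity $e^\theta\varphi_D(z-\theta)=e^{z+D/2}\varphi_D(z+D-\theta)$ gives an unbiased risk estimate in the manner of Stein (1981):
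$$\hat\mu(y_1,\dots,y_m)^2-2e^{-D/2}y_1\,\hat\mu(e^{-D}y_1,y_2,\dots,y_m)+e^{-2D}y_1^2 .$$
It is exactly unbiased for the MSE of any predictor, under any $G$ for which $\hat\mu$ and $\mu$ are square integrable. Its absolute mean is at most $\mathrm E_G(|\hat\mu|+\mu)^2$.

### 4.3 Integer values of $1/\lambda$

The extra condition in Theorem 3.1(b) cannot be omitted. If $\tau$ is an integer, then
$$P(t)=\tfrac12\{F(t)+(-1)^\tau/F(t)\}$$
is a polynomial, because $(-1)^\tau/F(t)=(\lambda t-\sqrt{1+\lambda^2t^2})^\tau$. Let $\hat\mu$ be the polynomial in $Z_1$ with conditional mean $P(\theta)$. Since $F^2-2PF=-(-1)^\tau$, the statistic $\hat\mu^2-(-1)^\tau$ is exactly unbiased for the MSE throughout $\mathcal N_\eta$. This predictor is of no practical use, as it diverges when $y_1\to0$.

## 5. Concluding Remarks

For every $\lambda>0$, the order $m^{-1}$ theory for the dual power transformed model relies on the distributional assumption for the random effects. The reason is the pair of branch points of the inverse transformation. Their location fixes the rate $r_m$, and the geometric mean of the density, as seen from the branch point, enters the constant.

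The results are asymptotic. The constant $\rho(G)$ can be small, and we make no claim about the size of the effect for a few dozen areas. The upper bounds take $\beta$, $A$ and $\lambda$ as known, and the sequence $n_m$ in Theorem 2.2 is not explicit. On $\mathcal N_\eta$ we have excluded polynomial rates but have not found the exact rate.

## Appendix

Throughout, $C$ and $c$ are positive constants that do not depend on $m$, $s$, $j$, $z$ or $\alpha$.

### A1. Fourier transforms and the branch point

The function $F(t)=\exp\{\tau\operatorname{arsinh}(\lambda t)\}$ is analytic off the cuts $\{iy:|y|\ge\tau\}$, and $|F(t)|\le C(1+|t|)^\tau$. Put
$$\zeta=e^{i\pi\tau/2},\qquad\kappa=i\zeta\sqrt{2\pi\tau},\qquad\ell(x)=\tau\operatorname{arcosh}(1+\lambda x).$$
For $x\ge0$, the limits of $F$ at $i\tau+ix$ from the right and from the left are $\zeta e^{\ell(x)}$ and $\zeta e^{-\ell(x)}$. The function $\ell(x)^2=2\tau x+O(x^2)$ is real-analytic on $[0,\infty)$. Hence so are $\cosh\ell(x)$ and $x^{-1/2}\sinh\ell(x)$.

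Let $L>\tau$, and let $\psi=U_0+U_1F+U_2F^2$, where the $U_k$ are analytic near the strip $0\le\operatorname{Im}t\le L$. Define
$$W(x)=U_1(i\tau+ix)+2\zeta\cosh\ell(x)\,U_2(i\tau+ix),$$
$$\|W\|=\max_{[0,L-\tau]}(|W|+|W'|),\qquad\|\psi\|_L=\sup_{0\le y\le L}\int|\psi(t+iy)|\,dt .$$

**Lemma A.1.** *If $\|\psi\|_L<\infty$, then for $\omega\ge1$,*
$$\Big|\psi^*(\omega)-2i\zeta e^{-\tau\omega}\int_0^{L-\tau}W(x)\sinh\ell(x)\,e^{-\omega x}dx\Big|\le\|\psi\|_Le^{-L\omega},\tag{A.1}$$
$$|\psi^*(\omega)-\kappa W(0)\delta(\omega)|\le C\|W\|\delta(\omega)/\omega+\|\psi\|_Le^{-L\omega},\tag{A.2}$$
*where $C$ depends only on $\tau$ and $L$.*

*Proof.* Move the path of integration to $\operatorname{Im}t=L$, going down the left side of the cut and up its right side. Since $\psi$ is integrable over the strip, the distant vertical sides vanish along a sequence. The jump of $\psi$ across the cut is $2\zeta W(x)\sinh\ell(x)$, which gives (A.1).

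For (A.2), use $W(x)\sinh\ell(x)=\sqrt{2\tau x}\{W(0)+O(\|W\|x)\}$ and $\int_0^\infty\sqrt x\,e^{-\omega x}dx=\sqrt\pi\,\omega^{-3/2}/2$. ∎

For $\psi=F\varphi_D(z-\cdot)$ with real $z$, we have
$$W(0)=\varphi_D(z-i\tau)=\varphi_D(z)e^{(\tau^2+2i\tau z)/(2D)},\quad\|W\|\le C(1+|z|)\varphi_D(z),\quad\|\psi\|_L\le C(1+|z|)^\tau.\tag{A.3}$$
In particular, $\Lambda(G)=\max_\alpha\int[\operatorname{Re}\{e^{i\alpha}\varphi_D(z-i\tau)\}]^2/p_G(z)\,dz$.

### A2. Least favorable distributions

**Lemma A.2.** *Let $\mathcal U$ be a neighborhood of $G_0\in\mathcal G$, let $\Sigma(G_0)>0$, and let $0<\epsilon<1$. There are $G_*\in\mathcal U$, a complex number $\Omega_*$ with $|\Omega_*|\ge(1-\epsilon)\Sigma(G_0)$, and $G_{s,\alpha}\in\mathcal U$, defined for all real $\alpha$ and large $s$, with the following properties.*

*(i) The $\chi^2$-divergence of the law of $Z_j$ under $G_{s,\alpha}$ from its law under $G_*$ is at most $Cs^{2q}e^{-D_js^2}$. Also $\sup_z|p_{G_{s,\alpha}}(z)-p_{G_*}(z)|\le Ce^{-Ds^2/2}$.*

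*(ii) Let $\psi$ have the form in A1 with $L=2\tau$, be real on $\mathbb R$, and be $O\{(1+|t|)^q\}$ on the strip. Then, as $s\to\infty$,*
$$\int\psi\,d(G_{s,\alpha}-G_*)=2\delta(s)\big[\operatorname{Re}\{\kappa\Omega_*e^{i\alpha}W(0)\}+o(1)\big].$$

*Proof.* We may take $\mathcal U$ open. Mixing $G_0$ with a little of $N(\xi,A)$ loses an arbitrarily small fraction of $\Sigma(G_0)$. So we may assume that the $q$th central moment of $G_0$ is less than $K$.

Put $g=G_0'$. Since $g\in L^1$ and $\log g\in L^1(\Pi)$, there is an outer function $\Omega$ in the Hardy space $H^1$ of the upper half-plane with $|\Omega|=g$ almost everywhere on $\mathbb R$ and $|\Omega(i\tau)|=\Sigma(G_0)$. Like every function in $H^1$, it satisfies $\Omega^*(\omega)=0$ for $\omega\ge0$ and $\Omega(i\tau)=\int\Omega\,d\Pi$ (Garnett, 2007, Chapter II). Write $\Omega=ge^{i\vartheta}$ on $\mathbb R$.

Choose $\Phi$ with $\Phi^*\in C_c^\infty(-1,1)$ and $\Phi^*(0)=1$. For $k=1,\dots,n$, let $\Omega_k$ be the convolution of $ge^{ik\vartheta}$ with $\sigma\Phi(\sigma\,\cdot)$. These functions have three properties.

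- Each $\Omega_k$ is entire, and $\int(1+|t|)^q|\Omega_k(t+iy)|\,dt$ is locally bounded in $y$.
- Each $\Omega_k^*$ is supported in $[-\sigma,\sigma]$, and $\Omega_1^*$ is supported in $[-\sigma,0]$.
- As $\sigma\to\infty$, the function $f_\sigma=2\sum_k|\Omega_k-ge^{ik\vartheta}|$ satisfies $\int(1+|t|)^qf_\sigma\,dt\to0$. Consequently $\Omega_1(i\tau)=\int\Omega_1\,d\Pi\to\Omega(i\tau)$.

Define
$$\Delta(t)=2\operatorname{Re}\sum_{k=1}^n\Big(1-\frac k{n+1}\Big)\Omega_k(t)e^{ik(st+\alpha)}.$$
The Fejér kernel is nonnegative, so
$$g+f_\sigma+\Delta\ge g\Big\{1+2\sum_{k=1}^n\Big(1-\frac k{n+1}\Big)\cos k(st+\alpha+\vartheta)\Big\}\ge0 .$$
For $s>\sigma$, the transform $\Delta^*$ vanishes on $[-s,s]$. Hence the moments of $\Delta$ of orders $0,\dots,q$ are zero.

For small $\eta>0$, put $c_\sigma=(1-\eta)/(1+\int f_\sigma)$ and
$$G_*=c_\sigma(G_0+f_\sigma\,dt)+\eta\mathcal T,\qquad G_{s,\alpha}=G_*+c_\sigma\Delta\,dt,\qquad\Omega_*=\frac{nc_\sigma}{n+1}\Omega_1(i\tau).$$
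Here $\mathcal T$ is a Student distribution with $2q-1$ degrees of freedom, located and scaled so that $G_*$ has mean $\xi$ and variance $A$. This is possible for large $\sigma$, and the mean and variance of $\mathcal T$ tend to $\xi$ and $A$ as $\sigma\to\infty$.

Fix $\eta$ small, then $n$ large, then $\sigma$ large. This gives $G_*\in\mathcal U$ and the bound on $|\Omega_*|$. The distribution $G_{s,\alpha}$ has the same first $q$ moments as $G_*$. By the Riemann-Lebesgue lemma, it converges weakly to $G_*$ as $s\to\infty$, uniformly in $\alpha$. Thus it lies in $\mathcal U$ for large $s$.

For (i), the component $\mathcal T$ makes the density of $Z_j$ under $G_*$ at least $c/(1+z^{2q})$. The difference of the two densities of $Z_j$ has Fourier transform $c_\sigma\Delta^*(\omega)e^{-D_j\omega^2/2}$. The first $q$ derivatives of $\Delta^*$, and $\Delta^*$ itself, are bounded uniformly in $s$ and $\alpha$. By Plancherel's theorem, the divergence is at most
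$$C\int_s^\infty\omega^{2q}e^{-D_j\omega^2}d\omega\le Cs^{2q}e^{-D_js^2}.$$
Fourier inversion gives the uniform bound.

For (ii), we have
$$\int\psi\Delta\,dt=2\operatorname{Re}\sum_{k=1}^n\Big(1-\frac k{n+1}\Big)e^{ik\alpha}(\psi\Omega_k)^*(ks).$$
Apply (A.2) to each $\psi\Omega_k$. The term $k=1$ gives the stated expression, and the others are $o(\delta(s))$. ∎

### A3. Proof of Theorem 2.1

We may assume $\Sigma(G_0)>0$. Shrink $\mathcal U$ so that $\Lambda\ge(1-\epsilon)\Lambda(G_0)$ on it. Apply Lemma A.2 with $s=s_m+s_m^{-1/2}$, and put $G_+=G_{s,\alpha}$ and $G_-=G_{s,\alpha+\pi}$. Then $\delta(s)^2\sim r_m$ and
$$s^{2q}S(s)\le s^{2q}e^{-\underline D(s^2-s_m^2)}\le s^{2q}e^{-2\underline D\sqrt{s_m}}\to0 .$$
By (i), the total variation distance between the laws of $(Z_2,\dots,Z_m)$ under $G_+$ and $G_-$ tends to zero. Use the inequality $(u-u_+)^2+(u-u_-)^2\ge(u_+-u_-)^2/2$ and the independence of $Z_1$ from the other areas. For every predictor,
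$$\max_\pm R_m(\hat\mu,G_\pm)\ge\{1-o(1)\}\int\Big(\frac{\tilde\mu_{G_+}-\tilde\mu_{G_-}}2\Big)^2\min(p_{G_+},p_{G_-})\,dz .$$
By (i), (ii) and (A.3), for each $z$,
$$\frac{\tilde\mu_{G_+}(z)-\tilde\mu_{G_-}(z)}{2\delta(s)}\to\frac{2\operatorname{Re}\{\kappa\Omega_*e^{i\alpha}\varphi_D(z-i\tau)\}}{p_{G_*}(z)} .$$
Apply Fatou's lemma and choose the best $\alpha$. The lower limit in the theorem is at least $4|\kappa\Omega_*|^2\Lambda(G_*)\ge(1-\epsilon)^3\rho(G_0)$. Let $\epsilon\to0$. ∎

### A4. Proof of Lemma 2.1

Since $\int\log|\tau+it|\,d\Pi=\log(2\tau)$, the density of $dG/|\tau+it|$ with respect to $\Pi$ has geometric mean $2\pi\Sigma(G)$. A taper is bounded and analytic in the upper half-plane, so $\int\log|w|\,d\Pi\ge\log|w(i\tau)|=0$. Jensen's inequality now gives $I_w(G)\ge2\pi\Sigma(G)$.

For the converse we use Szegő's theorem (Garnett, 2007, Chapter IV, Section 3). For a finite measure on the unit circle, the infimum of the integral of $|P|^2$ over polynomials with $P(0)=1$ equals the geometric mean of the density of its absolutely continuous part. Both the density and the mean refer to normalized arc length.

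The map $u(t)=(t-i\tau)/(t+i\tau)$ carries $\Pi$ to normalized arc length. Therefore
$$\inf_P\int\frac{|P(u(t))^2|}{|\tau+it|}\,dG=2\pi\Sigma(G).$$
Now $u(t)=1-2\tau\int_0^\infty e^{-\tau\nu+i\nu t}d\nu$. Hence $P(u(t))^2$ is the Fourier transform of a finite complex measure on $[0,\infty)$, and it equals 1 at $i\tau$. Discretize this measure, renormalize at $i\tau$, and approximate the coefficients by rational ones. This gives uniformly bounded tapers converging pointwise to $P(u(t))^2$. Dominated convergence completes the proof. ∎

### A5. Proof of Theorem 2.2

Fix $n$ and put $L=(\tau+5)a+2\tau$. All bounds below are uniform in $G\in\mathcal G$.

*Bias and variance of $T_w$.* Let $\psi$ satisfy the conditions of Lemma A.1 and be real on $\mathbb R$. Fourier inversion gives $\int\psi\,dG=\pi^{-1}\operatorname{Re}\int_0^\infty\psi^*c_G\,d\omega$. For fixed $\nu$, uniformly in real $t$,
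$$\int_{s-\nu}^\infty\delta(\omega)e^{-i\omega t}d\omega=\delta(s)\Big\{\frac{e^{(\tau+it)\nu}e^{-ist}}{\tau+it}+O(s^{-1})\Big\}.$$
Together with (A.2) and $\sum_ka_k=1$, this yields
$$\mathrm ET_w(\psi)-\int\psi\,dG=-\frac{\delta(s)}\pi\operatorname{Re}\{\kappa W(0)u_w\}+O\big(\|W\|\delta(s)/s+\|\psi\|_Le^{-Ls}\big).\tag{A.4}$$
Here $u_w=\int w(t)e^{-ist}(\tau+it)^{-1}dG$ does not depend on $\psi$, and $|u_w|\le I_w(G)$.

For $0\le\omega\le s$, we have
$$|\psi^*(\omega)|\le C(\|W\|e^{-\tau\omega}+\|\psi\|_Le^{-L\omega}),\qquad S(\omega)^{-1/2}\le e^{-\underline Ds_m(s_m-\omega)/2}.$$
For large $m$, the product of these two bounds increases in $\omega$. By Minkowski's inequality,
$$\{\operatorname{Var}T_w(\psi)\}^{1/2}\le Cs\,e^{-\underline D\sqrt{s_m}/2}\big(\|W\|e^{-\tau s}+\|\psi\|_Le^{-Ls}\big).\tag{A.5}$$
So (A.4) holds for $T_w(\psi)$ itself, with the remainder measured in $L^2$. Summing over $n$ tapers shows that it also holds for $T_{\hat w}(\psi)$.

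*Selection of the taper.* Each $\hat I_l$ is unbiased for $\int f_l\,dG$ and has variance $O(m^{-1})$. With probability $1-O(m^{-1})$, all $|\hat I_l-I_{w_l}(G)|$ are at most $2/n$. Hence
$$\frac{|\kappa|^2}{\pi^2}\Lambda(G)\,\mathrm E|u_{\hat w}|^2\le\rho_n(G)+o(1),\qquad\rho_n(G)=\frac{2\tau}\pi\Lambda(G)\Big\{\min_{l\le n}I_{w_l}(G)+\frac4n\Big\}^2 .$$

*The ratio.* Put $\bar\mu=\min\{\tilde\mu_G(Z_1),B\}$. By Jensen's inequality,
$$\mathrm E\{\tilde\mu_G(Z_1)-\bar\mu\}^2\le B^{2-q/\tau}\mathrm E\mu^{q/\tau}\le Ce^{-3\tau s}.$$
Let $J=\{z:|z|\le B,\ p_G(z)\ge B^{-4}\}$. Then $\Pr(Z_1\notin J)\le CB^{-q}+2B^{-3}$. This event contributes at most $C/B\le Ce^{-3\tau s}$ to $\mathrm E(\hat\mu^{(n)}-\bar\mu)^2$.

For a fixed numerator, the ratio truncated to $[0,B]$ is $B^5$-Lipschitz in the denominator on $[B^{-4},\infty)$. So, for $Z_1=z\in J$,
$$|\hat\mu^{(n)}-\bar\mu|\le\frac{|\hat N(z)-N_G(z)|}{p_G(z)}+B^5|\hat p(z)-p_G(z)| .$$
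The functions $\hat N$ and $\hat p$ are independent of $Z_1$. Apply (A.4) and (A.5), using (A.3) for $\hat N$, and $W=0$ and $\|\psi\|_L\le C$ for $\hat p$. By (2.2), $\int(1+|z|)^2\varphi_D^2/p_G\,dz\le C$. The $L^2$ norm of the right side on $\{Z_1\in J\}$ is therefore at most
$$\delta(s)\{\rho_n(G)+o(1)\}^{1/2}+C\delta(s)/s+CB^{\tau+5}e^{-Ls}.$$
The last term equals $Ce^{-2\tau s}$. Since $\delta(s)^2\sim r_m$, we obtain
$$\limsup_{m\to\infty}\ \sup_{G\in\mathcal G}\{r_m^{-1}R_m(\hat\mu^{(n)},G)-\rho_n(G)\}\le0.\tag{A.6}$$
Taking $n=1$ proves the first claim.

By a diagonal argument, (A.6) remains true for some sequence $n=n_m\to\infty$. The functions $\rho_n$ are continuous and decrease to $\rho$ by Lemma 2.1. On a compact set $\mathcal K$, their maxima therefore decrease to $\max_{\mathcal K}\rho$. ∎

### A6. Proof of Theorem 3.1

Write $\phi(t)=\varphi_A(t-\xi)$. For (a), let $\mathcal F_k$ be the set of $G\in\mathcal N_\eta$ with $R_m(\hat\mu_m,G)\le m^{-1/k}$ for all $m\ge k$. For (b), let it be the set on which, for all $m\ge k$,
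$${\rm MSE}_m\le k,\qquad\mathrm E|\widehat{\rm MSE}_m|\le m^k,\qquad|\mathrm E\widehat{\rm MSE}_m-{\rm MSE}_m|\le m^{-1/k}.$$
The set in the theorem is contained in $\bigcup_k\mathcal F_k$. For fixed $m$, uniform convergence of $f$ makes the likelihood ratios of $(v_j,\varepsilon_j)_{j\le m}$ converge uniformly to one. Hence each $\mathcal F_k$ is closed. We suppose that $\mathcal F_k$ has an interior point $G_0$ and derive a contradiction.

*A perturbation.* Choose bounded continuous $f_0,f_1,f_2$ with $\int t^{l'}f_l\phi\,dt=1\{l=l'\}$ for $0\le l,l'\le2$. Define
$$dG_1=dG_0+\epsilon\Big\{\cos(st+\alpha)-\sum_{l=0}^2c_lf_l(t)\Big\}\phi(t)\,dt,$$
where $c_l=\int t^l\cos(st+\alpha)\phi(t)\,dt=O(s^2e^{-As^2/2})$. For a small fixed $\epsilon>0$, we have $G_1\in\mathcal F_k$ for all $\alpha$ and all large $s$.

Under normal random effects, the conditional law of $\xi+v_j$ given $Z_j$ is normal, with variance at least $2c_*=A\underline D/(A+\underline D)<A$. The conditional mean of the cosine is thus at most $e^{-c_*s^2}$ in absolute value. Since $G_0'\ge\phi/2$, the ratio of the densities of $Z_j$ under $G_1$ and $G_0$ is uniformly $1+O(e^{-c_*s^2})$.

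Define $t_m>0$ by $e^{-c_*t_m^2}=m^{-k-2}$, and let $s\in[t_m,2t_m]$. The likelihood ratio of any subset of $Z_1,\dots,Z_m$ is then uniformly
$$1+O(m^{-k-1}).\tag{A.7}$$

*Part (a).* By (A.7) and the triangle inequality, $\int(\tilde\mu_{G_1}-\tilde\mu_{G_0})^2p_{G_0}\,dz=O(m^{-1/k})$. Take $s=t_m$ and $\alpha=0$. By (A.2) and (A.7), for each $z$,
$$\frac{\tilde\mu_{G_1}(z)-\tilde\mu_{G_0}(z)}{\delta(t_m)}\to\frac{\epsilon\operatorname{Re}\{\kappa\phi(i\tau)\varphi_D(z-i\tau)\}}{p_{G_0}(z)}.$$
The limit is nonzero almost everywhere. Fatou's lemma gives $\delta(t_m)^2=O(m^{-1/k})$, which is false because $t_m\asymp\sqrt{\log m}$.

*Part (b).* For $l=1,2$, put
$$u_{lm}(z)=\mathrm E_{G_0}(\hat\mu_m^l\mid Z_1=z),\qquad M_{lm}(t)=\int u_{lm}(z)\varphi_D(z-t)\,dz,$$
and let $\psi_m=M_{2m}-2M_{1m}F+F^2$, which is nonnegative on $\mathbb R$. Then ${\rm MSE}_m(G_0)=\int\psi_m\,dG_0$, so $\int\psi_m\phi\,dt\le2k$.

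By (A.7), ${\rm MSE}_m(G_1)=\int\psi_m\,dG_1+O(m^{-1})$. Also by (A.7), the means of $\widehat{\rm MSE}_m$ under $G_0$ and $G_1$ differ by $O(m^{-1})$. Both biases are at most $m^{-1/k}$, and $\alpha$ is arbitrary. Therefore
$$\sup_{t_m\le s\le2t_m}|(\psi_m\phi)^*(s)|=O(m^{-1/k}).\tag{A.8}$$

We show that the branch point contradicts (A.8). Since $\mathrm E_{G_0}\hat\mu_m^2\le C$, we have $\int|u_{lm}(z)|\varphi_{A+D}(z-\xi)\,dz\le C$. The ratio $|\varphi_D(z-t)|/\varphi_{A+D}(z-\xi)$ is bounded in real $z$, locally uniformly in complex $t$. Thus the $M_{lm}$ are entire and locally bounded, uniformly in $m$. By Montel's theorem, $M_{1m}$ converges along a subsequence to an entire function $M$.

For real $t$ and $0\le y\le2\tau$, both $|M_{2m}(t+iy)|$ and $|M_{1m}(t+iy)|^2$ are at most $CM_{2m}(t)$. Hence $\|\psi_m\phi\|_{2\tau}\le C$, and (A.1) gives
$$(\psi_m\phi)^*(s)=e^{-\tau s}\int_0^\tau\sqrt x\,V_m(x)e^{-sx}dx+O(e^{-2\tau s}),$$
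$$V_m(x)=4i\zeta\,\frac{\sinh\ell(x)}{\sqrt x}\,\phi(i\tau+ix)\{\zeta\cosh\ell(x)-M_{1m}(i\tau+ix)\}.$$
Along the subsequence, $V_m$ converges with all derivatives to a real-analytic function $V$ on $[0,\tau]$.

Suppose that $V\equiv0$. Substituting $1+\lambda x=\cosh u$ gives
$$M(i\tau\cosh u)=\zeta\cosh(\tau u)$$
for small $u>0$, and so for all complex $u$. Comparing $u=0$ with $u=2\pi i$ shows that $\tau$ is an integer. Taking $u=r+i\pi/2$ shows that $|M(-\tau\sinh r)|\to\infty$ as $r\to\infty$. But for integer $\tau$, the predictor is assumed bounded on $\{y_1\le1\}=\{Z_1\le0\}$. For all $t\le0$, this gives
$$|M_{1m}(t)|\le C+\int_0^\infty|u_{1m}(z)|\varphi_D(z)\,dz,$$
which is bounded in $m$. This is a contradiction, so $V$ vanishes at $0$ to some finite order $d\ge0$.

Taylor's formula now gives, uniformly along the subsequence,
$$s^{3/2}\int_0^\tau\sqrt x\,V_m(x)e^{-sx}dx=\sum_{l=0}^d\frac{\Gamma(l+3/2)}{l!}V_m^{(l)}(0)s^{-l}+O(s^{-d-1}).$$
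The sum is a polynomial of degree $d$ in $t_m/s\in[1/2,1]$, and its leading coefficient has modulus at least $ct_m^{-d}$. All norms on polynomials of degree at most $d$ are equivalent. Hence, for large $m$ in the subsequence and some $s\in[t_m,2t_m]$,
$$|(\psi_m\phi)^*(s)|\ge cs^{-d-3/2}e^{-\tau s}=m^{-o(1)}.$$
This contradicts (A.8). ∎

### A7. Proof of Theorem 3.2

Put $M_l(t)=\int\tilde\mu_0(z)^l\varphi_D(z-t)\,dz$. These functions are entire and are $O\{(1+|t|)^{l\tau}\}$ on horizontal strips. We have $g_1(G)=\int\psi\,dG$ with $\psi=M_2-2M_1F+F^2$, and the associated value $W(0)$ is $-2b$.

*Lower bounds.* For (a), we may assume $\Sigma(G_0)>0$. Take $G_\pm$ as in A3. By Lemma A.2(i), the laws of the whole sample merge in total variation. By (ii), for a suitable $\alpha$,
$$\tfrac12|g_1(G_+)-g_1(G_-)|=\{4|\kappa\Omega_*b|+o(1)\}\sqrt{r_m}.$$
The two-point inequality gives the lower bound $16|\kappa\Omega_*b|^2\ge(1-\epsilon)^2\,32\pi\tau|b|^2\Sigma(G_0)^2$.

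For (b), choose $G_0\in\mathcal U$ with $\Sigma(G_0)>0$. Apply Lemma A.2 with $\delta(s)=m^{-1}\log m$, so that $s\sim\lambda\log m$. For a suitable $\alpha$ and large $m$, the means of $\hat g_m$ under $G_{s,\alpha}$ and $G_*$ differ by at least $m^{-1}$. The $\chi^2$-divergence for the whole sample is at most $Cms^{2q}e^{-\underline Ds^2}$. The Cauchy-Schwarz inequality gives
$$\operatorname{Var}_{G_*}\hat g_m\ge cm^{-3}s^{-2q}e^{\underline Ds^2}=\exp\{(\lambda^2\underline D+o(1))\log^2m\}.$$

*Upper bounds.* Let $k=\lceil\tau\rceil+1$, $R>2\tau$ and $Q(t)=\{(t^2+R^2)/(R^2-\tau^2)\}^k$. Then $\psi/Q$ satisfies the conditions of Lemma A.1 with $L=2\tau$. It has the same $W(0)$ as $\psi$, since $Q(i\tau)=1$. Writing $QG$ for the measure $Q\,dG$, we have $g_1(G)=\int(\psi/Q)\,d(QG)$.

In $T_w(\psi/Q)$, replace $\hat c$ by
$$S(\omega)^{-1}\sum_{j=2}^me^{-D_j\omega^2}\,Q(i\partial_\omega)e^{-i\omega Z_j+D_j\omega^2/2}.$$
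This is unbiased for $c_{QG}(\omega)$. Because $4k\le q$, its variance is at most $C(1+\omega)^{4k}/S(\omega)$. So (A.4) holds with $QG$ in place of $G$, and (A.5) holds with an extra factor $s^{2k}$. Uniformly on $\mathcal G$, the mean squared error is at most
$$r_m\Big\{\frac{8\tau}\pi|b|^2I_w(QG)^2+o(1)\Big\}.$$
The map $G\mapsto I_w(QG)$ is continuous on $\mathcal G$ by uniform integrability. By Lemma 2.1,
$$\inf_wI_w(QG_0)=2\pi\Sigma(G_0)\Big(\frac{R+\tau}{R-\tau}\Big)^k .$$
Choosing $R$ large, then $w$, and then $\mathcal U$ small proves (a).

For (b), use the same estimator with $w\equiv1$ and $s=\lambda\log m$, and include area 1 in the sums. By (A.4), its bias is $O(\delta(s))=o(m^{-1})$. Its variance is at most
$$Cs^{4k+2}\exp\Big(s^2\min_{j\le m}D_j\Big)=\exp\{(\lambda^2\underline D+o(1))\log^2m\}.$$

*Part (c).* Let $\gamma=A/(A+D)$ and $X\sim N\big((1-\gamma)\xi,\ \gamma(1+\gamma)D\big)$. For real $t$, $M_1(t)=\mathrm EF(\gamma t+X)$. Both sides are analytic for $|\operatorname{Im}t|<\tau/\gamma$, so
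$$b=\mathrm EF(X+i\gamma\tau)-\zeta .$$
For real $x$, the imaginary part of $\tau\operatorname{arsinh}(\lambda x+i\gamma)$ lies in $(0,\pi\tau/2)$. If $\tau\le2$, it follows that $\operatorname{Im}\{F(x+i\gamma\tau)/\zeta\}<0$ for all $x$, and so $b\ne0$.

In general, $b$ is a real-analytic function of $\xi$. It tends to $-\zeta$ as $\xi\to-\infty$, by dominated convergence. Its zeros are therefore isolated. ∎
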